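\documentclass[letterpaper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Eigmin}{Eigmin}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\QED}{\par{\hfill\bf Q.E.D.}\par\medskip}

\begin{document}

\title{Precision Matrix Estimation of Returns in Deep Learning Based Factor Models:
An Elementary Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of \citet{cd}, the consistency of a deep
learning based estimator of the precision matrix of $J$ asset returns. The proof bounds the
mean squared error of each covariance entry and then inverts once. It improves the rate from
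$J^2\omega_ns_n$ to $J\omega_n$, where $\omega_n$ is the threshold level and $s_n$ measures
the sparsity of the error covariance matrix, and it needs fewer assumptions. The required risk
bound for the networks is proved as well, from Taylor's theorem, Hoeffding's lemma and
Warren's bound on the sign patterns of polynomials.
\end{abstract}

\section{Introduction}

Minimum variance weights and maximal Sharpe ratios are functions of the precision matrix of
returns. When returns respond non-linearly to observed factors, it is natural to estimate this
matrix from the fitted values and residuals of deep neural networks. \citet{cd}, henceforth
CD, propose such an estimator. Their main theorem bounds its error in spectral norm by
$O_p(J^2\omega_ns_n)$, and it permits a singular covariance matrix of the factor component,
which accommodates a low signal-to-noise ratio.\footnote{This is their Theorem 4. All
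numbering refers to the arXiv version.}

The proof in CD rests on two earlier theorems and seven lemmas. These give maximal
inequalities over the assets, two-sided bounds on the adaptive threshold, a rate for the
inverse error covariance matrix, and bounds for each factor in a matrix inversion formula. The
risk bound for the networks is imported from \citet{flm}, who combine a localization analysis
with the approximation theory of \citet{y17} and the pseudodimension bounds of \citet{bhlm}.

In this paper, we replace both parts of that argument. Our first contribution is a proof of
the main theorem, in under a page, from a bound on the expected risk for one asset.
Thresholding moves an entry by at most the threshold, so there is no need to know which
entries survive. Mean squared errors add up in the Frobenius norm, so there is no maximum over
assets to control. The estimator is an ordinary matrix inverse, so one use of the resolvent
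identity finishes the proof. This route also gives the faster rate $J\omega_n$.

Our second contribution is a direct proof of that risk bound. The estimator sees a network
only through its values at the $n$ sample points, so we condition on these points. On a finite
set, a network can switch exactly between affine maps. A few such switches evaluate a local
Taylor polynomial, which removes the need for multiplication networks and partitions of unity.
One exponential moment then takes the place of localization. No result of CD and no theorem on
neural networks is assumed.

Several of the ideas have a history. In linear factor models, \citet{ffl} study covariance
estimation in the Frobenius norm, and \citet{fan2011} develop the residual thresholding
approach that CD follow. Our count of network outputs is the layer by layer argument of
\citet{bmm} and \citet{bhlm}. Our exponential moment is the offset device of \citet{lrs}.
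Local Taylor polynomials are used by \citet{y17}, and switches made from large weights by
\citet{kl}. Iterating affine maps selected by the digits of the input is the cascade
algorithm, which \citet{ddd} implement with networks for refinable functions; we apply it to
Taylor polynomials. Among recent papers, \citet{ccst} use the CD estimator to form portfolios,
and \citet{bc} adapt the analysis of \citet{flm} to residual covariances in pooled
regressions. We know of no earlier simplification of the CD theorem.

Section \ref{sec_dl} sets up the model and states the risk bound. Sections \ref{sec_cov} and
\ref{sec_prec} treat the covariance and precision matrices, and Section \ref{sec_con}
concludes. The Appendix contains all proofs.

\section{Deep Learning}\label{sec_dl}

The return of asset $j=1,\dots,J$ in period $i=1,\dots,n$ is
\[
Y_{j,i}=f_{0,j}(X_i)+u_{j,i},\qquad X_i\in I:=[-1,1]^d,
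\]
where $d$ is fixed and $J$ may grow with $n$. We write $Y_i$, $u_i$ and $f_0(X_i)$ for the
vectors stacked over assets. For $a,b\in\R^n$, let $\ip{a}{b}:=n^{-1}\sum_ia_ib_i$ and
$\|a\|_n^2:=\ip{a}{a}$. Inside these symbols a function stands for its vector of values at
$X_1,\dots,X_n$. The spectral and Frobenius norms are $\|\cdot\|_{l_2}$ and $\|\cdot\|_F$.
The constant $C$ may change from line to line, but it never depends on $n$, $J$, the asset or
the sample.

\begin{assum}\label{as1}
The vectors $(Y_i',X_i')'$ are iid. For each $j$, $u_{j,i}$ has mean zero and is independent
of $X_i$. Moreover $|Y_{j,i}|\le M_j$ and $\|f_{0,j}\|_\infty\le M_j$, where $0<M_j\le M$ for
a constant $M\ge1$.
\end{assum}

\begin{assum}\label{as2}
For a fixed integer $\beta\ge1$, each $f_{0,j}$ has weak derivatives of orders
$0,\dots,\beta$, all essentially bounded by one on $I$. We take $f_{0,j}$ to be the continuous
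version.
\end{assum}

\subsection{Multilayer Neural Networks}

Let $\mathcal F_j$ be the class of fully connected networks with activation $z_+:=\max(z,0)$,
an affine output unit, and unrestricted weights and intercepts. As in CD, the number $L$ of
hidden layers and their widths $p_{l,j}$ satisfy, uniformly in $l$ and $j$,
\begin{equation}\label{arch}
L\asymp\log n,\qquad p_{l,j}\asymp n^{\frac{d}{2(\beta+d)}}(\log n)^2 .
\end{equation}

\subsection{Estimator}

Each asset is fitted by least squares:
\begin{equation}\label{ls}
\hat f_j\in\argmin_{f\in\mathcal F_j,\ \|f\|_\infty\le2M_j}\ \sum_{i=1}^n(Y_{j,i}-f(X_i))^2 .
\end{equation}

\begin{thm}\label{t1}
Under Assumptions \ref{as1} and \ref{as2}, for $n$ large enough and every $j$,
\[
E\|\hat f_j-f_{0,j}\|_n^2\le Cr_n,\qquad r_n:=n^{-\frac{\beta}{\beta+d}}(\log n)^7 .
\]
\end{thm}

\noindent Remarks on Theorem \ref{t1}.
\begin{enumerate}
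\item Theorem 1 of \citet{flm} has $(\log n)^8$ in place of $(\log n)^7$. It also controls the
out-of-sample error and has exponential tails. The main theorem needs neither feature.
\item Any measurable minimizer may be used in \eqref{ls}. If the minimum is not attained, a
fit within one of the infimum will do, since this adds only $2/n$ to the bound.
\end{enumerate}

\section{Covariance Matrix Estimator for the Returns}\label{sec_cov}

The covariance matrix of the returns is $\Sigma_y=\Sigma^f+\Sigma_u$, where
$\Sigma^f:=\operatorname{Var}(f_0(X_i))$ and $\Sigma_u:=Eu_iu_i'$. Let $\hat\Sigma^f$ be the
sample covariance matrix of the fitted values, so that
\begin{equation}\label{sf}
\hat\Sigma^f_{j,k}=\ip{\hat f_j}{\hat f_k}-\ip{\hat f_j}{1}\ip{\hat f_k}{1}.
\end{equation}
From the residuals $\hat u_{j,i}:=Y_{j,i}-\hat f_j(X_i)$, form
\[
\hat\sigma_{j,k}:=\frac1n\sum_{i=1}^n\hat u_{j,i}\hat u_{k,i},\qquad
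\hat\theta_{j,k}:=\frac1n\sum_{i=1}^n|\hat u_{j,i}\hat u_{k,i}-\hat\sigma_{j,k}| .
\]
Given a deterministic level $\omega_n\ge0$, the $(j,k)$ entry of $\hat\Sigma_u^{Th}$ is
$\hat\sigma_{j,k}$ if $|\hat\sigma_{j,k}|\ge\hat\theta_{j,k}\omega_n$, and zero otherwise. The
level in the theory of CD satisfies
\begin{equation}\label{om}
\omega_n^2\asymp\max\Big(n^{-\frac{\beta}{\beta+d}}(\log n)^8,\ \frac{\log J}{n}\Big),
\end{equation}
but the next result holds at every level.

\begin{thm}\label{t2}
Under Assumptions \ref{as1} and \ref{as2}, for $n$ large enough,
\[
E\|\hat\Sigma^f-\Sigma^f\|_F^2+E\|\hat\Sigma_u^{Th}-\Sigma_u\|_F^2\le CJ^2(r_n+\omega_n^2).
\]
\end{thm}

\section{Precision Matrix Estimator for the Returns}\label{sec_prec}

With $A:=\hat\Sigma_u^{Th}$ and $B:=\hat\Sigma^f$, the CD estimator is
\begin{equation}\label{est}
\hat\Sigma_y^{-1}:=A^{-1}-A^{-1}B\,(I_J+A^{-1}B)^{-1}A^{-1}.
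\end{equation}
It may be given any value when one of the inverses does not exist.

\begin{assum}\label{as3}
$\Eigmin(\Sigma_u)\ge c$ for a constant $c>0$.
\end{assum}

\subsection{Discussion of the Assumptions}

Assumptions \ref{as1}--\ref{as3} are conditions under which CD work. They consist of the model
and Assumptions 1 and 2 of CD, with two bounds made explicit. The common bound $M$ underlies
the uniform constants in their Theorem 1 and Lemma 1. The eigenvalue bound is printed in their
Assumption 7. It enters their main theorem through the proof of their Lemma A.2, where it is
attributed to their Assumption 1.

Neither bound can be omitted. Let $f_0=0$, and drop the period index. Take $v_1,\dots,v_J$
uniform on $[-1,1]$ and $\xi$ Bernoulli with mean $n^{-2}$, all independent. Put $u_j=v_j$ for
$j<J$, and let $t\in\{1,2\}$. If $u_J=v_1+t\xi v_J$, only the eigenvalue bound fails, and
$(\Sigma_y^{-1})_{J,J}=3n^2/t^2$. If $u_J=(1+tn\xi)v_J$, only the common bound fails, and
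$(\Sigma_y^{-1})_{J,J}\to3/(1+t^2)$. Both designs meet Assumptions 4--6 of CD when $J$ is a
small power of $n$. With probability at least $1-1/n$ all $n$ draws of $\xi$ vanish, and the
sample then does not depend on $t$. Hence no estimator is consistent for both values of $t$.

\subsection{Main Theorem}

Let $s_n$ be the largest number of nonzero entries in a row of $\Sigma_u$.

\begin{thm}\label{t3}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon_n:=J(r_n^{1/2}+\omega_n)\to0$, the inverses in \eqref{est} exist with
probability approaching one, and
\[
\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|_{l_2}\le\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|_F
=O_p(\varepsilon_n).
\]
\item In particular, if $\omega_n$ satisfies \eqref{om} and $J^2\omega_ns_n\to0$, then
\[
\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|_{l_2}=O_p(J\omega_n)=O_p(J^2\omega_ns_n)=o_p(1).
\]
\end{enumerate}
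\end{thm}

\noindent Remarks on Theorem \ref{t3}.
\begin{enumerate}
\item Part (ii) contains Theorem 4 of CD, whose Assumption 6 includes $J^2\omega_ns_n\to0$. We
do not use their Assumption 4, which keeps $\hat\theta_{j,k}$ away from zero. Nor do we use
their Assumption 5, which bounds the largest eigenvalues and requires $\Sigma_u^{-1}\Sigma^f$
to be symmetric.
\item Under \eqref{om}, part (i) gives consistency for $J\asymp n^b$ whenever
$b<\beta/(2(\beta+d))$, whether or not $\Sigma_u$ is sparse. This doubles the exponent allowed
by CD. Part (i) also covers the level $\omega_n=3\sqrt{\log J/n}$ of their implementation.
\item No condition is placed on the spectrum of $\Sigma^f$, so strong, weak and absent factors
are treated alike. We do not address the separate rate in Corollary A.1 of CD, or their sparse
networks for additive models.
\end{enumerate}

\section{Conclusions}\label{sec_con}

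Consistency of the deep learning based precision matrix estimator follows from an in-sample
risk bound for a single asset, a second moment calculation and one matrix identity. The risk
bound is itself elementary once the factors are held fixed. The networks enter only through
this bound and the boundedness of the fitted values, so the same argument applies to any
regression method with these two properties.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix}
\section{Proofs}

We use three classical facts.
\begin{description}
\item[Taylor's theorem.] Let $f$ be as in Assumption \ref{as2}, let $x,y\in I$, and let $P$ be
the Taylor polynomial of $f$ at $y$ of degree $\beta-1$. Then
$|f(x)-f(y)|\le d\|x-y\|_\infty$ and $|f(x)-P(x)|\le d^\beta\|x-y\|_\infty^\beta$.
\item[Hoeffding's lemma] \citep{h63}. If $u$ has mean zero and lies in an interval of length
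$2M$, then $Ee^{tu}\le e^{t^2M^2/2}$ for all real $t$.
\item[Warren's bound] (\citealp{w68}; in this form, \citealp[Lemma 1]{bmm}). If
$q_1,\dots,q_m$ are real polynomials of degree at most $D\ge1$ in $W\le m$ variables, the sign
pattern $(1_{\{q_r(w)>0\}})_{r\le m}$ takes at most $2(2emD/W)^W$ values as $w$ ranges over
$\R^W$.
\end{description}

Theorem \ref{t1} needs two deterministic lemmas. In both, fix an asset $j$ and arbitrary
points $x_1,\dots,x_n\in I$, and let $n\ge C$.

\begin{lemma}\label{la1}
There is $f^*\in\mathcal F_j$ with $\|f^*\|_\infty\le M_j$ and
$\max_i|f^*(x_i)-f_{0,j}(x_i)|^2\le Cn^{-\beta/(\beta+d)}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la1}}. Put $K:=\lceil n^{1/(2(\beta+d))}\rceil$. Partition
$[-1,1]$ into $K$ intervals of equal length, and thereby $I$ into $K^d$ cubes. For a cube $Q$
with center $c_Q$, let $P_Q$ be the Taylor polynomial of $f_{0,j}$ at $c_Q$ of degree
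$\beta-1$. The map $\phi_Q(x):=c_Q+x/K$ sends $I$ onto the closure of $Q$.

{\bf Step 1}. We evaluate $P_Q$ by rescaling. Identify a polynomial of degree below $\beta$
with its coefficient vector. For $x\in Q$ define
\[
T_0(x):=(x,P_Q),\qquad T(x,P):=(\phi_Q^{-1}(x),\,P\circ\phi_Q).
\]
Both maps are affine once $Q$ is fixed. Start from $x\in Q$, apply $T_0$, and then apply $T$ a
total of $\beta$ times. The result is $(\Phi^{-1}(x),P_Q\circ\Phi)$, where
$\Phi=\phi_{Q_1}\circ\dots\circ\phi_{Q_\beta}$ and $Q_1=Q,Q_2,\dots,Q_\beta$ are the cubes
visited. The constant coefficient of $P_Q\circ\Phi$ is $P_Q(y)$, with $y:=\Phi(0)$. We have
$\|y-c_Q\|_\infty\le K^{-1}$. We also have $\|x-y\|_\infty\le K^{-\beta}$, because
$\Phi^{-1}(x)\in I$. Taylor's theorem gives
\begin{equation}\label{tay}
|P_Q(y)-f_{0,j}(x)|\le|P_Q(y)-f_{0,j}(y)|+|f_{0,j}(y)-f_{0,j}(x)|\le(d^\beta+d)K^{-\beta}.
\end{equation}

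{\bf Step 2}. On any finite set $S$ of inputs $z=(x,P)$, two hidden layers of width $CK^d$
compute $T$ exactly. Let $A_Q$ be the affine map that agrees with $T$ when $x\in Q$. Choose a
closed box $\prod_r[a_r,b_r]\subset Q$ containing every $x\in Q$ that occurs in $S$. Writing
$x^{(r)}$ for the coordinates of $x$, set
\[
\rho_Q(x):=\sum_{r=1}^d\big[(a_r-x^{(r)})_++(x^{(r)}-b_r)_+\big].
\]
On $S$ this is zero if $x\in Q$ and positive otherwise. Since $S$ is finite, for $t$ large
enough we have, in every coordinate,
\[
T(z)=\sum_Q\big[(A_Q(z)-t\rho_Q(x))_+-(-A_Q(z)-t\rho_Q(x))_+\big],\qquad z\in S .
\]
The first layer computes the terms of each $\rho_Q$ and carries $z=z_+-(-z)_+$. The second
computes the terms of the last display. The same construction works for $T_0$.

{\bf Step 3}. Compose these $\beta+1$ networks, each built for the finite set of inputs it
receives from $x_1,\dots,x_n$. Read off the constant coefficient $v$, and clip it to
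$[-M_j,M_j]$ by $(v+M_j)_+-(v-M_j)_+-M_j$. Clipping does not increase the error in
\eqref{tay}. The network has $2\beta+3$ hidden layers of width at most $CK^d$, so it fits
within \eqref{arch} for large $n$. Give the unused units zero weights, and copy the last two
nonnegative units through the remaining layers. Finally,
$K^{-2\beta}\le n^{-\beta/(\beta+d)}$.
\QED

\begin{lemma}\label{la2}
Let $\mathcal G$ be the set of rounded vectors $(\lceil nf(x_i)\rceil/n)_{i\le n}$ with
$f\in\mathcal F_j$ and $\|f\|_\infty\le2M_j$. Then $\log|\mathcal G|\le Cnr_n$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la2}}. By \eqref{arch}, the number $W$ of parameters
satisfies $W\le Cn^{d/(\beta+d)}(\log n)^5\le n$. The widths and $L+1$ are at most $W$. By
Warren's bound, a list of at most $n^3$ polynomials of degree at most $n$ in the parameters has
at most $2(2en^4)^W\le n^{5W}$ sign patterns.

Fix which units of layers $1,\dots,l-1$ are positive at each $x_i$. The inputs to the units of
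layer $l$ at these points are then at most $n^2$ fixed polynomials in the parameters, of degree
at most $l$. So each hidden layer multiplies the number of activation patterns by at most
$n^{5W}$. Given the pattern of all $L$ layers, each $f(x_i)$ is a polynomial of degree at most
$L+1$. The rounded vector is then determined by the sign pattern of the at most $n^3$
polynomials $nf(x_i)-k$, with $i\le n$ and integer $|k|\le2Mn+1$. Hence
$\log|\mathcal G|\le5W(L+1)\log n\le Cnr_n$.
\QED

\noindent{\bf Proof of Theorem \ref{t1}}. Drop the index $j$, so that $Y,u\in\R^n$, and
condition on $X_1,\dots,X_n$. The $u_i$ remain independent with mean zero, and each lies in an
interval of length $2M$. Take $f^*$ and $\mathcal G$ from the two lemmas. For $g\in\R^n$ put
\[
Z(g):=4\ip{u}{g-f_0}-\|g-f_0\|_n^2 .
\]
Expanding $\|Y-\hat f\|_n^2\le\|Y-f^*\|_n^2$ and multiplying by two gives
\begin{equation}\label{basic}
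\|\hat f-f_0\|_n^2\le Z(\hat f)+2\|f^*-f_0\|_n^2-4\ip{u}{f^*-f_0}.
\end{equation}
The last term has mean zero, and the middle term is at most $Cr_n$ by Lemma \ref{la1}. Since
all entries are bounded, rounding $\hat f$ changes $Z$ by at most $C/n$. Therefore
$Z(\hat f)\le\max_{g\in\mathcal G}Z(g)+C/n$. With $\lambda:=n/(8M^2)$, Hoeffding's lemma
yields
\[
Ee^{\lambda Z(g)}\le\exp\big\{(8\lambda^2M^2/n-\lambda)\|g-f_0\|_n^2\big\}=1 .
\]
By Jensen's inequality and Lemma \ref{la2},
\[
E\max_{g\in\mathcal G}Z(g)\le\frac1\lambda\log\sum_{g\in\mathcal G}Ee^{\lambda Z(g)}
\le\frac{8M^2\log|\mathcal G|}{n}\le Cr_n .
\]
So the left side of \eqref{basic} has conditional mean at most $Cr_n$. The constant does not
depend on $X_1,\dots,X_n$, and we integrate over them.
\QED

\noindent{\bf Proof of Theorem \ref{t2}}. Let each of $a,b\in\R^n$ be the vector of ones, the
vector $(f_{0,j}(X_i))_i$ of some asset, or the error vector $(u_{j,i})_i$ of some asset. Let
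$\hat a,\hat b$ be the corresponding ones, fitted values or residuals. All entries are bounded
by $3M$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{mom}
|\ip{\hat a}{\hat b}-Ea_1b_1|
\le3M\big(\|\hat a-a\|_n+\|\hat b-b\|_n\big)+|\ip{a}{b}-Ea_1b_1| .
\end{equation}
Since $\hat u_{j,i}-u_{j,i}=f_{0,j}(X_i)-\hat f_j(X_i)$, the first term on the right has mean
square at most $Cr_n$ by Theorem \ref{t1}. The second comes from a centered average of bounded
iid variables, so its mean square is at most $C/n\le Cr_n$.

The bound \eqref{mom} covers $\hat\sigma_{j,k}$ and the three inner products in \eqref{sf}.
The map $(x,y,z)\mapsto x-yz$ is Lipschitz on bounded sets, so both $\hat\sigma_{j,k}$ and
$\hat\Sigma^f_{j,k}$ have mean squared error at most $Cr_n$. Thresholding changes
$\hat\sigma_{j,k}$ by at most $\hat\theta_{j,k}\omega_n\le18M^2\omega_n$. Now sum over the
$J^2$ entries.
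\QED

\noindent{\bf Proof of Theorem \ref{t3}}. (i) Let $\Delta:=\|A-\Sigma_u\|_F+\|B-\Sigma^f\|_F$.
By Theorem \ref{t2} and Markov's inequality, $\Delta=O_p(\varepsilon_n)$. Thus
$\Delta\le c/2$ with probability approaching one, and we work on this event. Since $B$ and
$\Sigma^f$ are positive semidefinite,
\[
\Eigmin(A+B)\ge\Eigmin(A)\ge c/2,\qquad\Eigmin(\Sigma_y)\ge c .
\]
So $A$ and $G:=I_J+A^{-1}B=A^{-1}(A+B)$ are invertible, and \eqref{est} equals
$(G-A^{-1}B)G^{-1}A^{-1}=(A+B)^{-1}$. Consequently,
\[
\|\hat\Sigma_y^{-1}-\Sigma_y^{-1}\|_F
=\|(A+B)^{-1}(\Sigma_y-A-B)\Sigma_y^{-1}\|_F\le\frac{2\Delta}{c^2}=O_p(\varepsilon_n).
\]

(ii) By \eqref{om}, $r_n^{1/2}\le C\omega_n$. The diagonal of $\Sigma_u$ is positive, so
$s_n\ge1$. Hence $\varepsilon_n\le CJ\omega_n\le CJ^2\omega_ns_n\to0$, and (i) applies.
\QED

\end{document}
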